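\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
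\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\begin{document}
\title{The Last Iterate of Non-smooth SGD:\\ Scale Counting and Log-Free Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shamir and Zhang showed that the last iterate of Stochastic Gradient Descent (SGD) has expected error $\Ocal(\log(T)/T)$ on non-smooth strongly convex objectives, and $\Ocal(\log(T)/\sqrt{T})$ on convex ones. Both rates are now known to be tight in the worst case. We prove that for the same algorithm and step sizes, $\log(T)$ can be replaced by $\min\{N(F),\log(T)\}$, where $N(F)$ is a geometric index of the objective that does not depend on $T$. The result holds in Hilbert space, for any adaptive oracle with a bounded conditional moment of order $p>2$. For a smooth function plus a polyhedral one, such as the support vector machine objective, the index is at most the logarithm of a condition number. This gives an $\Ocal(1/T)$ rate with no explicit dependence on the dimension. The index is also finite for every convex semialgebraic objective, with a bound that does not depend on its coefficients. Finally, we show that the linear dependence on the index and the condition $p>2$ are both necessary.
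\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) minimizes a convex function $F$ over a convex set $\Wcal$ using noisy subgradients. Starting from $\bw_1\in\Wcal$, it computes
\[
\bw_{t+1}=\Pi_{\Wcal}(\bw_t-\eta_t\hat{\bg}_t),
\]
where $\hat{\bg}_t$ is an unbiased estimate of a subgradient at $\bw_t$, $\eta_t$ is the step size, and $\Pi_\Wcal$ is the projection onto $\Wcal$. We are interested in the error of the last iterate $\bw_T$, which is often what is returned in practice.

The basic guarantee is due to Shamir and Zhang \cite{SZ}. If $F$ is $\lambda$-strongly convex, $\E\norm{\hat{\bg}_t}^2\le G^2$ and $\eta_t=1/(\lambda t)$, then
\begin{equation}\label{eq:sz}
\E[F(\bw_T)-F(\bw^*)]\le \frac{17G^2(1+\log(T))}{\lambda T}.
\end{equation}
For convex $F$ on a bounded domain and $\eta_t=c/\sqrt t$, they obtain $\Ocal(\log(T)/\sqrt T)$. Suitable averages of the iterates do not pay the logarithm \cite{RSS,SZ}, and whether the last iterate must pay it was asked in \cite{Shamir}.

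In the worst case it must. Harvey et al.\ \cite{HLPR} proved matching lower bounds in dimension $T$. Step sizes tailored to a known horizon remove the logarithm \cite{JNN,ZG,LZ}, but no predetermined schedule is optimal at all horizons \cite{KoSh}. In the strongly convex case, de Feo \cite{deFeo} showed that every such schedule loses the full factor $\log(T)$ infinitely often, and also lowered the leading constant in \eqref{eq:sz} to $1$.

A second line of work, prompted by \cite{KorenSegal}, fixes the dimension $d$ and studies constant step sizes. The logarithm can then be traded for a function of $d$ if the subgradients are exact \cite{BCCPdet}, and for $d^2/\log(ed)$ if they come from i.i.d.\ convex Lipschitz losses \cite{CC}. For general oracles, Beretta et al.\ \cite{BCCP} showed that it disappears on the line when the noise has a moment of order $p>2$. However, for every $d\ge2$ they found the worst-case factor to be $\log(T)/\log(e+\log(T)/d)$, even with bounded noise.

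Thus, neither the choice of an anytime schedule nor a bound $d\ge 2$ on the dimension restores the optimal rate in general. On the other hand, the hard objectives in these lower bounds are built for a given $T$, and the upper bounds treat all objectives of a given dimension alike. This leaves open what happens on a given objective, for instance a support vector machine (SVM) in a high-dimensional feature space. Log-free rates are known at two extremes: when $F$ is smooth at its minimizer \cite{RSS}, and when $F$ grows linearly away from its minimizers \cite{LWY}. An SVM objective is typically of neither kind, since it has kinks in some directions and is quadratic in others.

We give a bound that adapts to the objective. Our contributions are as follows:
\begin{itemize}
\item We define a \emph{scale index} $N(F)$ for any convex function. If the oracle has a bounded conditional moment of order $p>2$, then $\log(T)$ can be replaced by $\min\{N(F),\log(T)\}$ in both last-iterate theorems of \cite{SZ}, with a constant depending only on $p$ (Thms.~\ref{thm:str} and~\ref{thm:conv}). The algorithm is unchanged, and does not need to know $N(F)$ or $T$.
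\item For a smooth function plus a polyhedral one, we show that $N(F)=\Ocal(1+\log(\kappa L/\gamma))$ in any dimension (\thmref{thm:comp}). Here $\kappa$ is the condition number of the smooth part, and $L/\gamma$ is the ratio between the Lipschitz constant and the sharpness of the polyhedral part. In particular, the last iterate has rate $\Ocal(1/T)$ on every SVM training problem. Part of this theorem needs only the second-moment assumption of \cite{SZ}.
\item We show that $N(F)$ is bounded on every semialgebraic or globally subanalytic family of convex problems (\thmref{thm:tame}). The last iterate therefore has rate $\Ocal(1/T)$, or $\Ocal(1/\sqrt T)$ without strong convexity, uniformly over such a family.
\item We prove that the dependence on $N(F)$ and on $L/\gamma$ is of the right order, and that the main theorem is false for $p=2$ (\thmref{thm:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

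Let $\Wcal$ be a closed convex subset of a separable Hilbert space $\Hcal$. Let $F:\Wcal\to\reals$ be convex and lower semicontinuous, with a minimizer $\bw^*$. Subgradients are relative to $\Wcal$: we write $\bg\in\partial F(\bw)$ if $F(\bv)\ge F(\bw)+\inner{\bg,\bv-\bw}$ for all $\bv\in\Wcal$. The \emph{slope} $\sigma(\bw)$ is the smallest norm of a subgradient at $\bw$, or $\infty$ if there is none. Thus $\sigma(\bw^*)=0$, and $F(\bw)-F(\bv)\le\sigma(\bw)\norm{\bw-\bv}$. We call $F$ $\lambda$-strongly convex if $F-\frac\lambda2\norm{\cdot}^2$ is convex, in which case
\begin{equation}\label{eq:sc}
\norm{\bw-\bw^*}\le\frac{\sigma(\bw)}{\lambda},\qquad F(\bw)-F(\bw^*)\le\frac{\sigma(\bw)^2}{2\lambda}.
\end{equation}

The initial point $\bw_1$ is deterministic. We let $\Fcal_t$ be the history before the query at $\bw_t$, and assume that $\bg_t=\E[\hat{\bg}_t\mid\Fcal_t]\in\partial F(\bw_t)$. The law of $\hat{\bg}_t$ may depend on the whole history. We use one of two moment conditions, each required for all $t$:
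\[
(\mathrm M_2)\quad \E\norm{\hat{\bg}_t}^2\le G^2,
\qquad\qquad
(\mathrm M_p)\quad \E[\norm{\hat{\bg}_t}^p\mid\Fcal_t]\le G^p\ \text{ a.s., where }p>2.
\]
The second implies the first. Below, $C$ denotes a universal constant and $C_p$ a constant depending only on $p$, and both may change from line to line. We write $\log_+(x)=\log\max\{1,x\}$.

\paragraph{The scale index.}
For $\bw\in\Wcal$ and $r,s>0$, consider the nearby points of small slope, and the oscillation of $F$ on them:
\[
B(\bw;r,s)=\{\by\in\Wcal:\ \norm{\by-\bw}<r,\ \sigma(\by)\le s\},\qquad
\omega(\bw;r,s)=\sup_{\by,\by'\in B(\bw;r,s)}|F(\by)-F(\by')|.
\]
We set $\omega=0$ if $B$ is empty. The function $\omega$ is nondecreasing in $r$ and $s$, and is lower semicontinuous (hence measurable) in $\bw$. Convexity gives $\omega(\bw;r,s)\le 2rs$. For $\eps\ge0$, define
\begin{equation}\label{eq:index}
N_\eps(F)=\sup_{\bw\in\Wcal}\ \sup_{r,s>0,\ rs\ge\eps}\ \frac1{rs}\sum_{j\in\mathbb Z}\omega(\bw;2^jr,2^{-j}s),
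\qquad N(F)=N_0(F).
\end{equation}
Clearly $N_\eps(F)\le N(F)$. Each $j$ contributes at most $2$, so the index is a soft count of the scales, around a single point, at which the estimate $\omega\le2rs$ is nearly attained. For example, if $F(w)=|w|$, then $\omega=0$ for $s<1$ and $\omega/(rs)\le2/s$ for $s\ge1$, so $N(F)\le4$. The pairing of a radius and a slope with a fixed product is familiar from Ekeland's principle \cite{Ekeland} and from the theory of asymptotic critical values \cite{KOS}.

\paragraph{A noiseless comparison process.}
Let $\mathrm{prox}_\eta(\bx)$ be the minimizer of $F(\by)+\norm{\by-\bx}^2/(2\eta)$ over $\by\in\Wcal$. For $a\le b$, let
\[
P_{a,b}=\mathrm{prox}_{\eta_{b-1}}\circ\dots\circ\mathrm{prox}_{\eta_a},
\]
where $P_{a,a}$ is the identity. These maps are nonexpansive and fix $\bw^*$. They appear only in the analysis. The first lemma is a form of the smoothing effect of Br\'ezis \cite{Brezis} and G\"uler \cite{Guler}, which we prove for completeness.

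\begin{lemma}\label{lem:prox}
For $\bx\in\Wcal$, we have $\sigma(\mathrm{prox}_\eta(\bx))\le\norm{\bx-\mathrm{prox}_\eta(\bx)}/\eta\le\sigma(\bx)$. Moreover, if $a<b$ and $H=\sum_{t=a}^{b-1}\eta_t$, then for all $\bx,\bu\in\Wcal$,
\[
\sigma(P_{a,b}\bx)\le\sigma(\bu)+\frac{2\norm{\bx-\bu}}{H}.
\]
\end{lemma}
\begin{proof}
Let $\bx_t=P_{a,t}\bx$ and $\bq_t=(\bx_t-\bx_{t+1})/\eta_t$, so that $\bq_t\in\partial F(\bx_{t+1})$. For $\bg\in\partial F(\bx_t)$, monotonicity of $\partial F$ gives $\inner{\bg-\bq_t,\bq_t}\ge0$. Hence $\sigma(\bx_{t+1})\le\norm{\bq_t}\le\sigma(\bx_t)$, which is the first claim. In particular, for $t<b$ we have $\norm{\bq_t}\ge\sigma(\bx_b)$ and $F(\bx_t)-F(\bx_{t+1})\ge\eta_t\norm{\bq_t}^2\ge\eta_t\sigma(\bx_b)^2$. Therefore
\begin{align*}
\norm{\bx_t-\bx_b}^2-\norm{\bx_{t+1}-\bx_b}^2
&\ge\eta_t^2\norm{\bq_t}^2+2\eta_t\big(F(\bx_{t+1})-F(\bx_b)\big)\\
&\ge\sigma(\bx_b)^2\Big(\eta_t^2+2\eta_t\sum_{t<l<b}\eta_l\Big).
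\end{align*}
Summing over $t$ gives $H\sigma(\bx_b)\le\norm{\bx-P_{a,b}\bx}$. By nonexpansiveness and the first claim, the right side is at most $2\norm{\bx-\bu}+\norm{\bu-P_{a,b}\bu}\le2\norm{\bx-\bu}+H\sigma(\bu)$.
\end{proof}

The second lemma says that SGD stays close to this process. It is a quantitative version of the usual comparison with noiseless dynamics in stochastic approximation \cite{KY}.

\begin{lemma}\label{lem:track}
For $a<b$, let $M=\max_{a\le t\le b}\norm{\bw_t-P_{a,t}\bw_a}$ and $V=G^2\sum_{t=a}^{b-1}\eta_t^2$. Under $(\mathrm M_2)$ we have $\E M^2\le CV$. Under $(\mathrm M_p)$ we have $\E[M^p\mid\Fcal_a]\le C_pV^{p/2}$.
\end{lemma}
\begin{proof}
Define $\bx_t,\bq_t$ as above with $\bx=\bw_a$. They are $\Fcal_a$-measurable, and $\norm{\bq_t}\le\norm{\bg_a}$. We have
\begin{align*}
\norm{\bw_{t+1}-\bx_{t+1}}^2&\le\norm{\bw_t-\bx_{t+1}}^2-2\eta_t\inner{\hat{\bg}_t,\bw_t-\bx_{t+1}}+\eta_t^2\norm{\hat{\bg}_t}^2,\\
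\norm{\bw_t-\bx_t}^2&\ge\norm{\bw_t-\bx_{t+1}}^2-2\eta_t\inner{\bq_t,\bw_t-\bx_{t+1}}.
\end{align*}
Subtracting, and using $\inner{\bg_t-\bq_t,\bw_t-\bx_{t+1}}\ge0$, we get
\begin{equation}\label{eq:onestep}
\norm{\bw_{t+1}-\bx_{t+1}}^2\le\norm{\bw_t-\bx_t}^2+m_t+\eta_t^2\norm{\hat{\bg}_t}^2,
\end{equation}
where $m_t=-2\eta_t\inner{\hat{\bg}_t-\bg_t,\bw_t-\bx_{t+1}}$ is a martingale difference. Since $\eta_t\le\sqrt V/G$,
\[
\Big(\sum_t m_t^2\Big)^{1/2}\le2\Big(M+\frac{\sqrt V\norm{\bg_a}}{G}\Big)\Big(\sum_t\eta_t^2\norm{\hat{\bg}_t-\bg_t}^2\Big)^{1/2}.
\]
Under $(\mathrm M_2)$, read $p=2$ in what follows. By the Cauchy--Schwarz and Minkowski inequalities, the right side has $L^{p/2}$ norm at most $4\sqrt V(\norm{M}_{L^p}+\sqrt V)$. We now sum \eqref{eq:onestep}, maximize over the endpoint, and apply the Burkholder--Davis--Gundy inequality with exponent $p/2\ge1$:
\[
\norm{M}_{L^p}^2\le V+C_p\sqrt V\big(\norm{M}_{L^p}+\sqrt V\big).
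\]
The norm is finite because $M\le\sum_t\eta_t(\norm{\hat{\bg}_t}+\norm{\bg_a})$, so $\norm{M}_{L^p}\le C_p\sqrt V$. Under $(\mathrm M_p)$, the same argument applies after conditioning on any event in $\Fcal_a$ of positive probability, which gives the conditional bound.
\end{proof}

\section{Convergence of the Last Iterate}\label{sec:last}

Our main result concerns strongly convex objectives.

\begin{theorem}\label{thm:str}
Let $F$ be $\lambda$-strongly convex, assume $(\mathrm M_p)$ for some $p>2$, and run SGD with $\eta_t=1/(\lambda t)$. For every $T>1$, with $\eps=G^2/(\lambda T)$,
\[
\E[F(\bw_T)-F(\bw^*)]\le C_p\,\frac{G^2}{\lambda T}\Big(1+\min\{N_\eps(F),\log(T)\}\Big).
\]
The bound $C\eps(1+\log(T))$ requires only $(\mathrm M_2)$.
\end{theorem}

As in \cite{SZ,JNN,BCCP}, we work with nested time windows ending at $T$. For each window, we consider the point that would have been reached if the noise had been switched off at its start. These points form a chain leading from $\bw_T$ to a nearly optimal point, and each link lies in one of the sets $B(\bw;r,s)$.

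\begin{proof}
Write $\eta=\eta_T$, so that $\eps=\eta G^2$. Until the last paragraph, we use only that $F$ is convex and that $\eta\le\eta_t\le2\eta$ for $T/2\le t\le T$.

\emph{Step 1: the chain.} Let $J=\lfloor\log_4(T/2)\rfloor$, so that $T/8<4^J\le T/2$. For $j=0,\dots,J$, let
\[
t_j=T-4^j,\qquad r_j=2^j\eta G,\qquad s_j=2^{-j}G,\qquad \by_j=P_{t_j,T}\bw_{t_j},
\]
\[
Z_j=\max\Big\{1,\ \frac1{r_j}\max_{t_j\le t\le T}\norm{\bw_t-P_{t_j,t}\bw_{t_j}}\Big\}.
\]
Note that $r_js_j=\eps$ and that $\by_j$ is $\Fcal_{t_j}$-measurable. By \lemref{lem:track}, $\E Z_j^2\le C$, and under $(\mathrm M_p)$,
\begin{equation}\label{eq:Z}
\E[Z_j^p\mid\Fcal_{t_j}]\le C_p.
\end{equation}
For $j\le i$ we have $\by_i=P_{t_j,T}P_{t_i,t_j}\bw_{t_i}$. So nonexpansiveness and the definition of $Z_i$ give
\begin{equation}\label{eq:dist}
\norm{\by_j-\by_i}\le Z_ir_i\quad(j\le i),\qquad\norm{\bw_T-\by_i}\le Z_ir_i.
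\end{equation}
With $R=\norm{\bw_{t_J}-\bw^*}$, it follows that $\norm{\by_j-\bw^*}\le R+Z_Jr_J$ for all $j$.

\emph{Step 2: slopes along the chain.} Set $t_{-1}=T$ and $\bu_j=P_{t_j,t_{j-1}}\bw_{t_j}$. The step sizes in this map add up to at least $\frac34 4^j\eta$. For $j<J$ we have $\norm{\bw_{t_j}-\bu_{j+1}}\le Z_{j+1}r_{j+1}$, so \lemref{lem:prox} gives
\[
\sigma(\bu_j)\le\sigma(\bu_{j+1})+\frac{2Z_{j+1}r_{j+1}}{\frac34 4^j\eta}\le\sigma(\bu_{j+1})+11Z_{j+1}s_{j+1}.
\]
For $j=J$ we compare with $\bw^*$ instead, and get $\sigma(\bu_J)\le\rho:=22R/(\eta T)$. Since $\by_j$ is obtained from $\bu_j$ by further proximal steps, which do not increase the slope,
\[
\sigma(\by_j)\le\rho+S_j,\qquad\text{where}\quad S_j=11\sum_{i=j+1}^JZ_is_i.
\]
Let $k$ be the smallest index with $S_k\le\rho$, which exists because $S_J=0$. Then $\sigma(\by_k)\le2\rho$, and
\begin{equation}\label{eq:slope}
\max\{\sigma(\by_j),\sigma(\by_{j+1})\}\le2S_j\qquad\text{for all }j<k.
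\end{equation}
At the two ends of the chain, we have
\[
F(\bw_T)-F(\by_0)\le\norm{\bg_T}Z_0r_0,\qquad F(\by_k)-F(\bw^*)\le2\rho(R+Z_Jr_J).
\]
Taking expectations, and using Cauchy--Schwarz and $r_J^2\le\eta T\eps$, we obtain
\begin{equation}\label{eq:reduce}
\E[F(\bw_T)-F(\bw^*)]\le C\Big(\eps+\frac{\E R^2}{\eta T}\Big)+\E|F(\by_0)-F(\by_k)|.
\end{equation}
For $j<k$, \eqref{eq:dist} and \eqref{eq:slope} imply
\begin{equation}\label{eq:link}
|F(\by_j)-F(\by_{j+1})|\le2S_jZ_{j+1}r_{j+1}.
\end{equation}
Since $\norm{S_j}_{L^2}\le Cs_j$, the right side has expectation at most $C\eps$. So the last term in \eqref{eq:reduce} is at most $CJ\eps\le C\eps\log(T)$, using only $(\mathrm M_2)$. We next bound the same term by $C_pN_\eps(F)\eps$.

\emph{Step 3: assigning each link to one window.} Let $\delta=(p-2)/2$, $\theta=\delta/(1+\delta)$ and $K=22/(1-2^{-\theta})$. Fix $j<k$, and let $\mu=\max_{j<i\le J}Z_i^{1+\delta}2^{-i}$. Then $\mu\ge2^{-(j+1)}$, and $Z_i2^{-i}\le\mu^{1-\theta}2^{-i\theta}$ for $i>j$. Hence
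\[
\sum_{i=j+1}^JZ_i2^{-i}\le\frac{\mu^{1-\theta}2^{-(j+1)\theta}}{1-2^{-\theta}}\le\frac{\mu}{1-2^{-\theta}}.
\]
In other words, $2S_j\le KZ_i^{1+\delta}s_i$ for some $i>j$. For integers $l\ge1$, define
\[
B_{i,l}=B\big(\by_i;\,2^lr_i,\,K2^{(1+\delta)l}s_i\big),
\]
and let $\Omega_{i,l}$ be the oscillation of $F$ on $B_{i,l}$. Let $l_i\ge1$ be the integer with $2^{l_i-1}\le Z_i<2^{l_i}$. By \eqref{eq:dist} and \eqref{eq:slope}, for every $j<k$ there is an $i\in\{1,\dots,J\}$ such that both $\by_j$ and $\by_{j+1}$ lie in $B_{i,l_i}$.

The values of $F$ on $B_{i,l_i}$ lie in an interval of length $\Omega_{i,l_i}$. These $J$ intervals cover the segment between $F(\by_j)$ and $F(\by_{j+1})$ for each $j<k$, and so they cover the segment between $F(\by_0)$ and $F(\by_k)$. Therefore
\begin{equation}\label{eq:cover}
|F(\by_0)-F(\by_k)|\le\sum_{i=1}^J\Omega_{i,l_i}.
\end{equation}

\emph{Step 4: passing to a common center.} For fixed $l$, the variable $\Omega_{i,l}$ is $\Fcal_{t_i}$-measurable. By \eqref{eq:Z} and Markov's inequality, $\Pr(l_i=l\mid\Fcal_{t_i})\le C_p2^{-pl}$. Thus
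\[
\E\,\Omega_{i,l_i}\le C_p\sum_{l\ge1}2^{-pl}\,\E\,\Omega_{i,l}.
\]
Also by \eqref{eq:Z}, there is a constant $A$ depending only on $p$ with $\Pr(Z_i\le A\mid\Fcal_{t_i})\ge1/2$. On this event $\norm{\bw_T-\by_i}\le Ar_i$, and so
\[
\Omega_{i,l}\le\Omega'_{i,l}:=\omega\big(\bw_T;\,(1+A)2^lr_i,\,K2^{(1+\delta)l}s_i\big).
\]
Using the measurability of $\Omega_{i,l}$ again, we get $\E\,\Omega_{i,l}\le2\E[\Omega_{i,l}\mathbf 1_{Z_i\le A}]\le2\E\,\Omega'_{i,l}$. For fixed $l$, the quantities $\Omega'_{i,l}$ have the same center, and are terms of a single sum in \eqref{eq:index}. So on every sample path,
\[
\sum_{i=1}^J\Omega'_{i,l}\le(1+A)K2^{(2+\delta)l}\eps\,N_\eps(F).
\]
Combining these estimates with \eqref{eq:cover}, and recalling that $p=2+2\delta$,
\[
\E|F(\by_0)-F(\by_k)|\le C_p\,\eps N_\eps(F)\sum_{l\ge1}2^{-\delta l}\le C_p\,\eps N_\eps(F).
\]
Altogether, we have shown that
\begin{equation}\label{eq:master}
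\E[F(\bw_T)-F(\bw^*)]\le\frac{C\,\E R^2}{\eta T}+C_p\,\eps\big(1+\min\{N_\eps(F),\log(T)\}\big).
\end{equation}

Finally, for $\lambda$-strongly convex $F$ and $\eta_t=1/(\lambda t)$, condition $(\mathrm M_2)$ implies $\E\norm{\bw_t-\bw^*}^2\le4G^2/(\lambda^2t)$ \cite[Lemma 1]{RSS}. As $t_J\ge T/2$ and $\eta T=1/\lambda$, we get $\E R^2/(\eta T)\le8\eps$.
\end{proof}

Strong convexity entered only in the last step, so the argument also covers general convex objectives.

\begin{theorem}\label{thm:conv}
Let $F$ be convex, assume $(\mathrm M_p)$ for some $p>2$, and let $T>1$. If $\Wcal$ has diameter at most $D$ and $\eta_t=c/\sqrt t$, then with $\eps=cG^2/\sqrt T$,
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C_p}{\sqrt T}\Big(\frac{D^2}{c}+cG^2\big(1+\min\{N_\eps(F),\log(T)\}\big)\Big).
\]
If $\Wcal$ is arbitrary and $\eta_t=\eta$ is constant, then with $\eps=\eta G^2$,
\[
\E[F(\bw_T)-F(\bw^*)]\le C_p\Big(\frac{\norm{\bw_1-\bw^*}^2}{\eta T}+\eta G^2\big(1+\min\{N_\eps(F),\log(T)\}\big)\Big).
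\]
\end{theorem}
\begin{proof}
Both schedules satisfy the condition under which \eqref{eq:master} was proved. In the first case, $R\le D$. In the second, $\E\norm{\bw_{t+1}-\bw^*}^2\le\E\norm{\bw_t-\bw^*}^2+\eta^2G^2$, so $\E R^2\le\norm{\bw_1-\bw^*}^2+T\eta^2G^2$.
\end{proof}

\section{Objectives with Few Scales}\label{sec:index}

We now bound the index for two broad classes of objectives. The first bound is explicit and holds in any dimension. Suppose that
\begin{equation}\label{eq:composite}
F=Q+h\quad\text{on }\Wcal,
\end{equation}
where $Q:\Hcal\to\reals$ has a Lipschitz gradient and $h$ is convex. By moving a linear term from $Q$ to $h$, we may assume that $\nabla Q(\bw^*)=0$. Comparing directional derivatives shows that
\begin{equation}\label{eq:sumrule}
\bg\in\partial F(\by)\quad\Longrightarrow\quad\bg-\nabla Q(\by)\in\partial h(\by).
\end{equation}
In particular, $\bw^*$ belongs to the set $\Scal$ of minimizers of $h$ on $\Wcal$. We say that $h$ is \emph{$\gamma$-sharp} if
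\[
h(\bw)-h(\bw^*)\ge\gamma\dist(\bw,\Scal)\qquad\text{for all }\bw\in\Wcal.
\]
This always holds with $\gamma=0$. If $h$ and $\Wcal$ are polyhedral, then $\Scal$ is defined by finitely many linear inequalities, and it holds with some $\gamma>0$ by Hoffman's error bound \cite{Hoffman}. The set $\Scal$ may be large, so $F$ itself need not grow linearly.

\begin{theorem}\label{thm:comp}
Let $F$ be $\lambda$-strongly convex and of the form in \eqref{eq:composite}, with $\nabla Q(\bw^*)=0$. Suppose that $\nabla Q$ is $\kappa\lambda$-Lipschitz for some $\kappa\ge1$, and that $h$ is $L$-Lipschitz and $\gamma$-sharp on $\Wcal$. Then, whenever $\gamma$ or $\eps$ is positive,
\[
N_\eps(F)\le C\Big(1+\log(\kappa)+\log_+\frac{L}{\max\{\gamma,\sqrt{\lambda\eps}\}}\Big).
\]
Consequently, under $(\mathrm M_p)$ with $p>2$, SGD with $\eta_t=1/(\lambda t)$ satisfies, for all $T>1$,
\begin{equation}\label{eq:comprate}
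\E[F(\bw_T)-F(\bw^*)]\le C_p\,\frac{G^2}{\lambda T}\Big(1+\log(\kappa)+\log_+\min\Big\{\frac L\gamma,\frac{L\sqrt T}{G}\Big\}\Big).
\end{equation}
Under $(\mathrm M_2)$ alone, \eqref{eq:comprate} holds with a universal constant if $L/\gamma$ is omitted from the minimum.
\end{theorem}
\begin{proof}
We will repeatedly use the estimate
\begin{equation}\label{eq:geom}
\sum_{i\ge0}\min\{1,x2^{-i}\}\le C(1+\log_+(x)).
\end{equation}
Fix $\bw,r,s$ with $v:=rs\ge\eps$. For the bound on the index, write $r_j=2^jr$, $s_j=v/r_j$, $B_j=B(\bw;r_j,s_j)$ and $\omega_j=\omega(\bw;r_j,s_j)$. Let $r_*=\sqrt{v/\lambda}$. By \eqref{eq:sc}, $\omega_j/v\le r_*^2/(2r_j^2)$, so the indices with $r_j\ge r_*$ contribute at most $1$ to $\sum_j\omega_j/v$.

Let $I$ be the set of indices with $r_j<r_*$ and $B_j\ne\emptyset$. If $\omega_j^Q$ and $\omega_j^h$ are the oscillations of $Q$ and $h$ on $B_j$, then
\[
\omega_j/v\le\min\{2,\omega_j^Q/v\}+\min\{2,\omega_j^h/v\}.
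\]

For the smooth part, let $\Delta=\norm{\bw-\bw^*}$. For $j\in I$, applying \eqref{eq:sc} to a point of $B_j$ gives $\Delta\le r_j+s_j/\lambda\le2s_j/\lambda$. Thus $r_j\le\bar r:=\min\{r_*,2v/(\lambda\Delta)\}$, where $\bar r=r_*$ if $\Delta=0$. On the ball of radius $r_j$ around $\bw$ we have $\norm{\nabla Q}\le\kappa\lambda(\Delta+r_j)$, so
\[
\frac{\omega_j^Q}{v}\le\frac{2\kappa\lambda r_j(\Delta+r_j)}{v}\le\frac{6\kappa r_j}{\bar r}.
\]
By \eqref{eq:geom}, the smooth part contributes at most $C(1+\log(\kappa))$.

For the non-smooth part, we have $\omega_j^h/v\le2L/s_j$, and $s_j>\sqrt{\lambda v}\ge\sqrt{\lambda\eps}$ for $j\in I$. By \eqref{eq:sc} and \eqref{eq:sumrule}, $h$ has a subgradient of norm at most $(1+\kappa)s_j$ at each $\by\in B_j$. Hence
\[
\gamma\dist(\by,\Scal)\le h(\by)-h(\bw^*)\le(1+\kappa)s_j\dist(\by,\Scal).
\]
If $(1+\kappa)s_j<\gamma$, this forces $h=h(\bw^*)$ on $B_j$, and then $\omega_j^h=0$. So only indices with $s_j\ge\max\{\gamma,\sqrt{\lambda\eps}\}/(1+\kappa)$ contribute. Another use of \eqref{eq:geom} completes the bound on the index, and \eqref{eq:comprate} follows from \thmref{thm:str}.

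For the last claim, we return to the notation of the proof of \thmref{thm:str}. All the points $\by_j$ are within $R+Z_Jr_J$ of $\bw^*$. So in addition to \eqref{eq:link}, we have
\[
|F(\by_j)-F(\by_{j+1})|\le\big(L+\kappa\lambda(R+Z_Jr_J)\big)Z_{j+1}r_{j+1}.
\]
The first factor has $L^2$ norm at most $L+C\kappa G/\sqrt T$. Since $2^J\le\sqrt T$, the two estimates give
\[
\E\big[|F(\by_j)-F(\by_{j+1})|\mathbf 1_{j<k}\big]\le C\eps\min\big\{1,\,2^{j-J}(\kappa+L\sqrt T/G)\big\}.
\]
It remains to sum over $j$ using \eqref{eq:geom}, and substitute into \eqref{eq:reduce}.
\end{proof}

We now specialize to SVMs, the motivating example of \cite{SZ}. The space $\Hcal$ may be the feature space of a kernel.

\begin{corollary}\label{cor:svm}
Let $\bx_1,\dots,\bx_m\in\Hcal$ be training examples multiplied by their labels, with $\norm{\bx_i}\le1$. Let $\nu\le1$ be the largest eigenvalue of $\frac1m\sum_i\bx_i\otimes\bx_i$. On $\Wcal=\Hcal$, let
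\[
F(\bw)=\frac\lambda2\norm{\bw}^2+\ell(\bw),\qquad\ell(\bw)=\frac1m\sum_{i=1}^m\max\{0,1-\inner{\bx_i,\bw}\},
\]
and let $\gamma>0$ be such that $\ell+\lambda\inner{\bw^*,\cdot}$ is $\gamma$-sharp. Run SGD from $\bw_1=\mathbf 0$ with $\eta_t=1/(\lambda t)$, drawing one uniformly random example per round. Then for all $T>1$,
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C}{\lambda T}\Big(1+\log_+\min\Big\{\frac{\nu}{\gamma^2},\,\nu T\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Here $\hat{\bg}_t=\lambda\bw_t+\bb_t$ with $\norm{\bb_t}\le1$, and the update reads
\begin{equation}\label{eq:unroll}
\lambda t\,\bw_{t+1}=\lambda(t-1)\bw_t-\bb_t.
\end{equation}
So $\norm{\lambda\bw_t}\le1$, and $(\mathrm M_3)$ holds with $G=2$. Take $Q=\frac\lambda2\norm{\cdot-\bw^*}^2$. Then $\kappa=1$, and $h$ equals $\ell+\lambda\inner{\bw^*,\cdot}$ up to a constant. The function $\ell$ is $\sqrt\nu$-Lipschitz, because $\frac1m\sum_i|\inner{\bx_i,\bv}|\le\sqrt\nu\norm{\bv}$. Since $-\lambda\bw^*\in\partial\ell(\bw^*)$, we may apply \thmref{thm:comp} with $L=2\sqrt\nu$.
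\end{proof}

The constant $\gamma$ depends on the data and on $\lambda$, and can be very small, but it enters only through its logarithm. As another example, take a smooth strongly convex function plus $\alpha\norm{\bw}_1$ on $\reals^d$, and let $\bb$ be the gradient of the smooth term at $\bw^*$. Then $L\le2\alpha\sqrt d$, and $\gamma$ can be taken as the smallest nonzero number among the $\alpha\pm b_i$. The factor replacing $\log(T)$ is then $\Ocal(1+\log_+(\kappa d\alpha/\gamma))$.

Our second class includes curved non-smooth terms, such as group norms, the nuclear norm and semidefinite constraints. We consider families of functions whose graphs form a single semialgebraic set. An example is the family of all convex problems described by a fixed number of polynomials of fixed degree, with the coefficients as parameters. More generally, the family may be definable in any polynomially bounded o-minimal structure on the real field. This includes globally subanalytic families, and hence analytic losses restricted to a ball. We need three standard facts \cite{vdDM}:
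\begin{enumerate}
\item[(i)] Sets and functions given by first-order formulas over definable sets are definable.
\item[(ii)] In a definable family of subsets of $\reals$, the number of connected components is bounded.
\item[(iii)] For every definable $f:(1,\infty)\to\reals$, there is an $n$ such that $|f(x)|\le x^n$ for all large $x$.
\end{enumerate}

\begin{theorem}\label{thm:tame}
Let $F_a:\Wcal_a\to\reals$, with $\Wcal_a\subseteq\reals^d$, be a family of objectives as in \secref{sec:prelim}, definable in a polynomially bounded o-minimal structure. Then $\sup_aN(F_a)<\infty$. Hence, under the assumptions of \thmref{thm:str} and of the first part of \thmref{thm:conv}, the expected error of $\bw_T$ is at most
\[
\frac{C'G^2}{\lambda T}\qquad\text{and}\qquad\frac{C'(D^2/c+cG^2)}{\sqrt T}
\]
respectively, for all $T>1$, where $C'$ depends only on $p$ and on the family.
\end{theorem}
\begin{proof}
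Enlarge the family to include all the functions $\by\mapsto F_a(\bw+r\by)/(rs)$, with $\bw\in\Wcal_a$ and $r,s>0$. It remains definable, and we keep the letter $a$ for its parameter. Let $B_a(t)$ and $\omega_a(t)$ denote $B(\mathbf 0;t,1/t)$ and $\omega(\mathbf 0;t,1/t)$ for the function $F_a$. They are definable by (i), and $\omega_a\le2$. It suffices to bound $\sum_j\omega_a(2^j)$ uniformly in $a$.

\emph{Step 1: the values stay in a bounded range.} For $M\ge1$, let $\Lambda(M)$ be the supremum of $|F_a(\by)-F_a(\by')|$ over all $a$, all $t\le t'\le Mt$ such that $B_a$ is nonempty throughout $[t,t']$, and all $\by\in B_a(t)$, $\by'\in B_a(t')$. If $t'\le2t$, the two points have slope at most $1/t$ and are at distance at most $3t$, so their values differ by at most $3$. Chaining this estimate gives $\Lambda(M)\le3(1+\log_2M)$. If $\Lambda$ were unbounded, then $x\mapsto\inf\{M\ge1:\Lambda(M)\ge x\}$ would be a finite definable function bounded below by $2^{x/3-1}$, contradicting (iii). So $\Lambda\le\Lambda_0$ for some constant $\Lambda_0$.

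\emph{Step 2: oscillation cannot persist over many scales.} Fix $\delta\in(0,2)$, and suppose that $\omega_a>\delta$ throughout an interval containing the points $t_i=(8/\delta)^it_0$, $i=0,\dots,n$. We claim that $n$ is bounded in terms of $\delta$, $d$ and $\Lambda_0$. Choose $\by_i,\bz_i\in B_a(t_i)$ with $F_a(\by_i)-F_a(\bz_i)>\delta$, and $\bq_i\in\partial F_a(\by_i)$ with $\norm{\bq_i}\le1/t_i$.

The vectors $\bu_i=\by_i/t_i$ lie in the unit ball, and by Step 1 the values $F_a(\by_i)$ lie in an interval of length $\Lambda_0$. Partition the ball and the interval into finitely many pieces of diameter at most $\delta/8$. If $n$ is at least twice the number of pairs of pieces, there are indices $i<j<k$ whose vectors share a piece and whose values share a piece. The subgradient inequality at $\by_j$, evaluated at $\bz_i$, gives
\[
t_j\inner{\bq_j,\bu_j}=\inner{\bq_j,\by_j}\ge F_a(\by_j)-F_a(\bz_i)+\inner{\bq_j,\bz_i}\ge\frac{7\delta}8-\frac{t_i}{t_j}\ge\frac{3\delta}4.
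\]
Hence $t_j\inner{\bq_j,\bu_k}\ge\delta/2$. Evaluating the same subgradient inequality at $\by_k$, we get
\[
F_a(\by_k)-F_a(\by_j)\ge t_k\inner{\bq_j,\bu_k}-\inner{\bq_j,\by_j}\ge\frac{t_k}{t_j}\cdot\frac\delta2-1\ge3.
\]
But these two values differ by at most $\delta/8$. This contradiction proves the claim.

\emph{Step 3: summation.} Let $\Gamma(\delta)$ be the supremum of $t'/t$ over all $a$ and all intervals $[t,t']$ on which $\omega_a>\delta$, with $\Gamma(\delta)=1$ if there are none. By Step 2, $\Gamma$ is finite on $(0,2)$. It is also nonincreasing and definable, so applying (iii) to $x\mapsto\Gamma(1/x)$ shows that $\log\Gamma$ is integrable on $(0,2)$. By (ii), the sets $\{t>0:\omega_a(t)>\delta\}$ have at most $n_0$ components, for some $n_0$ independent of $a$ and $\delta$. Each component contains at most $1+\log_2\Gamma(\delta)$ powers of two. Therefore
\[
\sum_{j\in\mathbb Z}\omega_a(2^j)=\int_0^2\#\{j:\omega_a(2^j)>\delta\}\,d\delta\le n_0\int_0^2\big(1+\log_2\Gamma(\delta)\big)\,d\delta,
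\]
and the right side is finite and independent of $a$.
\end{proof}

For instance, SGD on an SVM with $m$ examples stays in their span, which has dimension at most $m$. So the error in Corollary~\ref{cor:svm} is also at most $C_m/(\lambda T)$, where $C_m$ depends on $m$ but not on the data, the kernel or $\lambda$.

\section{Lower Bounds}\label{sec:lower}

Two examples delimit our results. The first shows that each scale can cost a constant multiple of $G^2/(\lambda T)$, over the whole range up to $\log(T)$. The second shows that a moment of order greater than two is needed. It uses rare large noise values near the end of the run, a mechanism known for constant step sizes from \cite{BCCPone,BCCP}.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$, and consider unconstrained SGD with $\bw_1=\mathbf 0$ and $\eta_t=1/(\lambda t)$.
\begin{enumerate}
\item[(a)] For every $n\ge1$, there is a $\lambda$-strongly convex $F$ on $\reals^n$, satisfying the assumptions of \thmref{thm:comp} with $\kappa=1$ and $L/\gamma=2^n$, and hence with $N(F)\le Cn$, such that the following holds. For every $T>4^n$, some oracle with $\norm{\hat{\bg}_t}\le3$ yields $\E[F(\bw_T)-F(\bw^*)]\ge n/(16\lambda T)$.
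\item[(b)] The function $F(w)=\frac\lambda2w^2+|w|$ has $N(F)\le C$. Yet for every $T>1$, some oracle with $\E[\hat g_t^2\mid\Fcal_t]\le9$ yields $\E[F(w_T)-F(w^*)]\ge\log(T/2)/(8\lambda T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts the minimum value is $0$, and the oracle has the form $\hat{\bg}_t=\lambda\bw_t+\bb_t$. By \eqref{eq:unroll}, the vectors $\bv_t=\lambda(t-1)\bw_t$ satisfy $\bv_{t+1}=\bv_t-\bb_t$. We use the convention $\sign(0)=0$.

(a) Let $F(\bw)=\frac\lambda2\norm{\bw}^2+\sum_{j=1}^na_j|w(j)|$ with $a_j=2^{-j-2}$. We may take $L=1/4$ and $\gamma=a_n$. Let the $j$-th coordinate of $\bb_t$ be $a_j\sign(w_t(j))$, plus an independent uniform sign in the rounds where $4^{j-1}<T-t\le4^j$. At most one coordinate is noisy in each round. So $\norm{\bb_t}\le5/4$, which implies $\norm{\lambda\bw_t}\le5/4$ and $\norm{\hat{\bg}_t}\le3$.

Coordinate $j$ is zero until round $T-4^j$. It then receives a sum $X$ of $3\cdot4^{j-1}$ independent signs, and a total drift of absolute value at most $a_j4^j=2^j/4$. Since $\E X^4\le3(\E X^2)^2$, H\"older's inequality gives $\E|X|\ge\sqrt{\E X^2/3}=2^j/2$. Thus $\E|v_T(j)|\ge2^j/4$, and each coordinate contributes at least $1/(16\lambda T)$ to $\E F(\bw_T)$.

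(b) The bound on the index follows from \thmref{thm:comp} with $\kappa=L=\gamma=1$. Let $b_t=\sign(w_t)+\xi_t$. If $k=T-t$ lies in $[1,T/2]$ and all earlier $\xi$'s vanished, let $\xi_t$ equal $2k$ or $-2k$ with probability $1/(8k^2)$ each, and $0$ otherwise. In all other cases, let $\xi_t=0$.

Up to and including the round of a jump, the iterate is $0$ and the conditional second moment is at most $1$. After a jump in round $T-k$, the quantity $|v_t|$ starts at $2k$ and decreases by one per round until it reaches $0$. So $|\lambda w_t|\le2k/(T-k)\le2$, $|\hat g_t|\le3$, and $|v_T|=k+1$. Since $\sum_k1/(4k^2)\le1/2$, a jump occurs in round $T-k$ with probability at least $1/(8k^2)$. Therefore
\[
\E F(w_T)\ge\frac{\E|v_T|}{\lambda T}\ge\frac1{8\lambda T}\sum_{k=1}^{\lfloor T/2\rfloor}\frac1k\ge\frac{\log(T/2)}{8\lambda T}.\qedhere
\]
\end{proof}

\section{Discussion}

The logarithm in the bounds of \cite{SZ} counts the time scales between one round and $T$ rounds. We showed that, given slightly more than two moments, SGD pays only for the scales that are present in the objective. For strongly convex semialgebraic problems, the $\Ocal(1/T)$ rate asked about in \cite{Shamir} therefore holds without averaging. This is consistent with the lower bounds of \cite{HLPR,BCCP}. The objectives used there for exact or bounded oracles are semialgebraic, but their number of pieces grows with $T$, and \thmref{thm:tame} shows that such growth in complexity is unavoidable.

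Several questions remain. Our numerical constants are not optimized, and the constant in \thmref{thm:tame} is not explicit. An effective bound in terms of the dimension and the degrees would be useful. Also, \thmref{thm:lower} shows that the dependence on the index is tight over all objectives with a given bound on the index, but we do not claim a matching lower bound for each individual objective. Finding a quantity that characterizes the last-iterate error of every convex function, up to universal constants, is left open.

\end{document}
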